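# Distributed Optimization for Overparameterized Linear Models: The Exact Communication Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ agents share $N$ samples and want to fit a model with $D$ parameters. Song et al. (2022) asked how many bits this takes, and showed that the answer need not grow with $D$. We determine the answer, including its leading constant, for linear models with Gaussian features and convex losses. The lower bounds hold for all randomized broadcast protocols, with any number of rounds. When $D\gg N$ and the data are split equally, the total cost is exactly $K$ times the cost for one agent holding all the data. For example, separating all but a vanishing fraction of $N$ random labels takes $(1+o(1))KN$ bits. When $D/N$ is bounded and the agents are many, the cost is the value of a log-determinant control problem. For least squares with target loss $\epsilon$, this value is
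$$\frac{ND}{2(D-N)}\log_2\frac{D-N+\epsilon N}{\epsilon D}\quad\text{bits per agent.}$$
A quantized message passing method with error feedback attains these bounds.

## 1 Introduction

When training data are spread over several machines, communication often costs more than computation. We consider the problem
$$\min_{\theta\in\mathbb R^D} f(\theta):=\sum_{k=1}^K p_kf_k(\theta),\qquad f_k(\theta):=\frac1{n_k}\sum_{i\in I_k}\ell(\langle x_i,\theta\rangle,y_i),\tag{1}$$
where agent $k$ holds the $n_k=p_kN$ samples indexed by $I_k$.

Song et al. [2022] asked for the least number of bits needed to train an overparameterized model to near-zero loss. They proved an $\Omega(KN\log(N/\epsilon))$ lower bound by a reduction from equality. They also used random compression and adaptive quantization to remove the linear dependence on $D$ from the upper bound. Their lower bound concerns deterministic protocols on worst-case inputs, whereas their algorithms are randomized. It does not show whether the factor $K$ is needed on typical data, or what happens when $D$ is comparable to $N$. This leads to the following question.

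> **(Q)** On typical data, exactly how many bits must the agents send, and how does this number depend on the degree of overparameterization?

**Related works.** One line of work counts rounds in which real vectors are exchanged [Arjevani and Shamir, 2015; Scaman et al., 2017]. A second line counts bits, beginning with Tsitsiklis and Luo [1987]. Korhonen and Alistarh [2021], Vempala et al. [2020] and Ghadiri et al. [2024] give worst-case bounds for quadratic problems and regression, up to constant or logarithmic factors. Their factor $K$ arises from point-to-point communication. Dagan et al. [2019] give one-pass bounds for Gaussian linear equations, and Acharya et al. [2019] obtain communication sublinear in $D$ under norm constraints.

Exact rates are known for restricted tasks, such as a single aggregation step [Zhang et al., 2022] and quantized gradient descent [Lin et al., 2022]. Under unrestricted interaction they are known for a few problems outside optimization [Braverman et al., 2013; Hadar et al., 2019]. We know of no such result for training an overparameterized model.

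**Contributions.** We answer (Q) for Gaussian features and convex losses.

- We define a rate function $R_\alpha(\epsilon)$, where $\alpha=\lim D/N$. The optimal cost per agent is $NR_\alpha(\epsilon)$ in the limit where each agent holds few samples compared with $D$ (Theorems 3.1, 4.1 and 4.2).
- For $D\gg N$ and every $K$, we find the whole region of achievable budgets (Theorem 4.3).
- For least squares, we compute $R_\alpha$ in closed form (Theorem 4.4).
- We show that overfitting in distributed linear regression is limited by the bits *per agent* (Corollary 1).

| Problem | Dimension | Agents | Optimal bits per agent |
|---|---|---|---|
| Convex loss | $D\gg N$ | every $K$ | $N\mathcal D(\epsilon)$, the one-agent cost |
| Classification, vanishing error | $D\gg N$ | every $K$ | $N$ |
| Convex loss | $D=\alpha N$ | $K\to\infty$ | $NR_\alpha(\epsilon)$ |
| Least squares | $D=\alpha N$ | $K\to\infty$ | $\frac{\alpha N}{2(\alpha-1)}\log\frac{\alpha-1+\epsilon}{\alpha\epsilon}$ |

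Table 1: Leading-order costs for equal shares. The limit $N\to\infty$ is taken first.

## 2 Preliminaries

We write $\log$ for $\log_2$, and measure relative entropy $\mathrm{KL}$ in nats. The standard Gaussian measure in any dimension is $\gamma$. For matrices, $\|\cdot\|$ is the operator norm. The matrix $X$ has rows $x_i$, and $X_k$ is the block held by agent $k$.

**Assumption 1.** The number $K$ and the shares $p_k>0$ are fixed as $N\to\infty$. The $x_i$ are i.i.d. $\mathcal N(0,I_D)$. The labels are independent of the features, and are i.i.d. copies of a real variable $Y$ with $\mathbb EY^2<\infty$.

We say that $D$ has ratio $\alpha<\infty$ if $D=\lfloor\alpha N\rfloor$, and ratio $\infty$ if $D/N\to\infty$.

**Assumption 2.** The loss $\ell(h,y)\ge0$ is convex in $h$. The function $\sqrt{1+\ell}$ is Lipschitz in $(h,y)$; if $Y$ takes finitely many values, it need only be Lipschitz in $h$. The norm $\|\theta\|$ must lie in a given nonempty compact set $\mathcal R\subset[0,\infty)$.

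This covers the square, hinge and logistic losses. It implies that $\sqrt{1+\mathbb E\ell}$ is Lipschitz under $L^2$ perturbations of the corresponding arguments.

**Definition 1 (Protocol).** The agents write bits on a public board. The board and the public coins determine who writes next, when the protocol stops, and the output $\theta$. Each bit may depend arbitrarily on the writer's data, the board, and public and private coins. We denote by $b_k$ the expected number of bits written by agent $k$, and set $\bar b:=\sum_kp_kb_k$.

Lower bounds in this model also apply to the uplink of a server architecture with a free downlink.

**Definition 2 (Rate function).** Let $Z_1,Z_2,\dots$ be i.i.d. $\mathcal N(0,1)$ and independent of $Y$. A *scheme* consists of a length $L$, weights $c\in\mathbb R^L$ with $\|c\|\in\mathcal R$, and square-integrable shifts $S_l=F_l(Y,Z_1,\dots,Z_{l-1})$. Its loss and Gram matrix are
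$$\mathbb E\,\ell\Big(\sum_{l=1}^Lc_l(Z_l+S_l),\,Y\Big),\qquad \Gamma:=(\mathbb ES_lS_j)_{l,j\le L}.$$
Put
$$\Psi_\alpha(\Gamma):=-\frac\alpha2\ln\det\Big(I-\frac\Gamma\alpha\Big),\qquad\Psi_\infty(\Gamma):=\frac12\operatorname{tr}\Gamma,$$
with $\Psi_\alpha=\infty$ unless $\Gamma\prec\alpha I$. Then $R_\alpha(\epsilon)$ is the infimum of $\Psi_\alpha(\Gamma)/\ln2$ over schemes with loss at most $\epsilon$.

A scheme describes one typical sample as the model moves along $L$ orthogonal directions. The shift $S_l$ is the intended effect of direction $l$, and $Z_l$ is its accidental effect.

The cost $\Psi_\alpha$ is the trace of a convex increasing function that vanishes at zero. It is therefore convex and monotone, and depends only on the nonzero eigenvalues. It decreases to $\Psi_\infty$ as $\alpha\to\infty$.

**Proposition 1.** *Let $\mathcal D(\epsilon)$ be the infimum of $\mathbb E\,\mathrm{KL}(\mathrm{Law}(W\mid Y)\,\|\,\gamma)/\ln2$ over real variables $W$ and $r\in\mathcal R$ with $\mathbb E\ell(rW,Y)\le\epsilon$. Then, for every $\eta>0$,*
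$$R_\infty(\epsilon+\eta)\le\mathcal D(\epsilon)\le R_\infty(\epsilon).$$

The function $\mathcal D$ is the rate–distortion function of a Gaussian codebook [Dembo and Kontoyiannis, 2002]. Thus $N\mathcal D(\epsilon)$ is the length of a description of one model with loss $\epsilon$.

## 3 Communication Complexity Lower Bounds

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and fix $\epsilon,\eta>0$. There is $\vartheta>0$, depending only on $\ell,\mathcal R,\epsilon,\eta$, such that every sequence of protocols satisfies the following.*

*(a) If $D\le\alpha N$ and $\max_kp_k\le\vartheta\alpha$, then*
$$\frac{\bar b}{N}\ \ge\ \mathbb P\big(f(\theta)\le\epsilon\big)\cdot\min\{R_\alpha(\epsilon+\eta),1/\eta\}-o(1).$$

*(b) For arbitrary $D$ and shares, and any positive weights $w_k$ summing to one,*
$$\sum_k\frac{w_k^2b_k}{n_k}\ \ge\ \mathbb P\Big(\sum_kw_kf_k(\theta)\le\epsilon\Big)\cdot\min\{R_\infty(\epsilon+\eta),1/\eta\}-o(1).$$

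Counting outputs cannot prove this. When $D\gg N$, a good model has a description of about $N\mathcal D(\epsilon)$ bits, and the agents can check it cheaply. Theorem 3.1 says that *finding* it costs that much per agent. The proof rests on the following decomposition, which does not involve the loss.

**Lemma 3.1.** *Under Assumption 1, suppose that $b_k=O(N)$ for all $k$ and that $\|\theta\|=1$. Put $T=\lceil N^{7/8}\rceil$. On an extended probability space there are random matrices $\mathbf Z_k,\mathbf S_k\in\mathbb R^{n_k\times T}$ and a random unit vector $c\in\mathbb R^T$, with $\max_tc_t^2\le N^{-1/8}$, such that:*

*(a) $\|X_k\theta-(\mathbf Z_k+\mathbf S_k)c\|=o_P(\sqrt N)$.*

*(b) Each column of $\mathbf Z_k$ is standard Gaussian, conditionally on the labels and on the earlier columns of $\mathbf Z_k$ and $\mathbf S_k$.*

*(c) $\|\mathbf S_j\mathbf S_k^\top\|_F=o_P(N)$ for $j\ne k$.*

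*(d) $\frac12\mathbb E\|\mathbf S_k\|_F^2\le b_k\ln2$.*

*(e) If $D=\lfloor\alpha N\rfloor$, $\rho\in(0,\frac12]$ and $p_k\le\alpha\rho^4/800$, then there is an event $\mathcal A_k$ of probability $1-o(1)$ with*
$$N\,\mathbb E\Big[\mathbf 1_{\mathcal A_k}\Psi_\alpha\big((1-\rho)\mathbf S_k\mathbf S_k^\top/N\big)\Big]\le b_k\ln2+o(1).$$

Part (c) is the source of the factor $K$. However the agents interact, their shifts use nearly orthogonal directions of the parameter space. A direction that helps one agent acts as noise on the others.

The same phenomenon limits overfitting when the labels do depend on the features.

**Corollary 1.** *Keep the features and shares of Assumption 1, and let $y_i=\langle x_i,\theta^*\rangle+\sigma\xi_i$ with $\sigma>0$ and independent standard Gaussian $\xi_i$. Let $f$ be the mean squared training error, and $f_{\rm test}(\theta)=\|\theta-\theta^*\|^2+\sigma^2$. For arbitrary $D$, every sequence of protocols and every fixed $t\in(0,1)$,*
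$$\mathbb P\big(f(\theta)\le(1-t)f_{\rm test}(\theta)\big)\le\frac{4\ln2}{t^2}\cdot\frac{\bar b}N+o(1).$$

The usual information-theoretic argument [Xu and Raginsky, 2017] involves the total $\sum_kb_k$ in place of $\bar b$. Barnes et al. [2022] obtain gains in $K$ for algorithms that average local models. Corollary 1 makes no assumption on the algorithm.

## 4 Communication Complexity Upper Bounds

### 4.1 The algorithm

Fix a scheme, a finite $\alpha$, and positive numbers $a_k$ summing to one such that $p_k\Gamma\prec\alpha a_kI$. Let $A_k$ be the lower triangular Cholesky factor of $a_kI-p_k\Gamma/\alpha$. The algorithm uses only the first $d=\lfloor\alpha N\rfloor$ features.

> **Algorithm 1: Quantized message passing with error feedback**
>
> For $l=1,\dots,L$, each agent $k$ does the following.
>
> **Compute:** Evaluate $s_{k,l}=F_l(y,z_{k,1},\dots,z_{k,l-1})\in\mathbb R^{n_k}$ sample by sample, and set
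> $$g_{k,l}=\frac1dX_k^\top s_{k,l}-\frac{p_k}\alpha\sum_{j<l}\mathbb E[S_lZ_j]\,u_j+\sum_{j<l}(A_k)_{lj}\,\xi_{k,j}.$$
> **Quantize:** Broadcast the index of a word $q_{k,l}$ in a public Gaussian codebook. Choose it by rejection sampling, so that $\xi_{k,l}:=(q_{k,l}-g_{k,l})/(A_k)_{ll}$ is nearly a fresh $\mathcal N(0,I_d/d)$ vector.
>
> **Update:** Set $u_l=\sum_{j=1}^Kq_{j,l}$ and $z_{k,l}=X_ku_l-s_{k,l}$.
>
> **Output:** $\theta=\sum_lc_lu_l$, rescaled to have norm $\|c\|$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with $D\ge\lfloor\alpha N\rfloor$. Suppose that the scheme has loss less than $\epsilon$ and that the $F_l$ are bounded and Lipschitz. For every $\eta>0$, Algorithm 1 achieves $\max_kf_k(\theta)\le\epsilon$ with probability $1-o(1)$, while agent $k$ sends at most*
$$N\Big(\frac{\Psi_\alpha(p_k\Gamma/a_k)}{\ln2}+\eta\Big)\quad\text{bits.}$$

### 4.2 The exact complexity

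Suppose that $p_k=1/K$ and that $D$ has ratio $\alpha$. Let $C^*(K,\alpha,\epsilon)$ be the infimum of $\limsup_N\sum_kb_k/N$ over protocol sequences with $\mathbb P(f(\theta)\le\epsilon)\to1$. Since $R_\alpha$ is monotone, it is continuous at all but countably many $\epsilon$.

**Theorem 4.2.** *Under Assumptions 1 and 2, at every continuity point $\epsilon>0$ of the relevant rate function,*
$$C^*(K,\infty,\epsilon)=K\,\mathcal D(\epsilon)\quad\text{for every }K,\qquad\lim_{K\to\infty}\frac{C^*(K,\alpha,\epsilon)}K=R_\alpha(\epsilon)\quad\text{for every }\alpha>0.$$

When $D\gg N$, we can also treat unequal shares and budgets.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, let $D/N\to\infty$, and let $\epsilon>0$ be a continuity point of $R_\infty$. Impose budgets $b_k\le B_kN$ with constants $B_k>0$. The goal $\max_kf_k(\theta)\le\epsilon$ can be met with probability $1-o(1)$ if*
$$\sum_{k=1}^K\frac{p_k\mathcal D(\epsilon)}{B_k}<1,\tag{2}$$
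*and cannot be so met if this sum exceeds one.*

*For labels in $\{\pm1\}$, the same holds with $\mathcal D(\epsilon)$ replaced by $1$, when the goal is to have $y_i\langle x_i,\theta\rangle>0$ on all but $o_P(N)$ samples.*

Each term of (2) is what agent $k$ would need if it were alone, divided by its budget.

**Theorem 4.4.** *Let Assumption 1 hold with $\mathbb EY^2=1$. Take $\ell(h,y)=(h-y)^2$, with no constraint on $\|\theta\|$, and let $\max\{0,1-\alpha\}<\epsilon<1$. Then $C^*(K,\infty,\epsilon)=\frac K2\log\frac1\epsilon$ for every $K$, and for finite $\alpha$,*
$$\lim_{K\to\infty}\frac{C^*(K,\alpha,\epsilon)}K=\frac{\alpha}{2(\alpha-1)}\log\frac{\alpha-1+\epsilon}{\alpha\epsilon}.\tag{3}$$
*At $\alpha=1$ the right side is read as its limit $\frac{\log e}2\big(\frac1\epsilon-1\big)$.*

**Remark 1.** At high accuracy, halving the excess loss costs each agent $ND/(2|D-N|)$ bits. This is about $D/2$ for small models, diverges at $D=N$, and falls to $N/2$ for large models. Past the interpolation threshold, adding parameters strictly reduces the communication.

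## 5 Conclusion

For Gaussian features and convex losses, the communication needed for training has an exact asymptotic value, and a first-order method approaches it in a constant number of rounds. Three cases remain open: the exact value when both $K$ and $D/N$ are small, the regime where $K$ grows with $N$, and nonconvex losses. Our proof uses convexity when it averages the shifts of different agents.

## References

- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- L. Barnes, A. Dytso, H. V. Poor. Improved information-theoretic generalization bounds for distributed, federated, and iterative learning. Entropy, 2022.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
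- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- M. Braverman, A. Garg, D. Pankratov, O. Weinstein. From information to exact communication. STOC, 2013.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- A. Dembo, I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. IEEE Trans. Inf. Theory, 2002.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
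- L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.
- B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.
- C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. IEEE Trans. Inf. Theory, 2022.
- A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.
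- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- B. Song, I. Tsaknakis, C.-Y. Yau, H.-T. Wai, M. Hong. Distributed optimization for overparameterized problems: achieving optimal dimension independent communication complexity. NeurIPS, 2022.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- N. Zhang, M. Tao, J. Wang, F. Xu. Fundamental limits of communication efficiency for model aggregation in distributed learning: a rate-distortion approach. arXiv:2206.13984, 2022.

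## A Additional Related Literature and Comparison

Montanari and Zhou [2024] and Huang et al. [2026] use stochastic control to describe the projections of Gaussian data that message passing and Lipschitz algorithms can reach. Our schemes are close relatives of their controlled processes. Those works are centralized and do not assign a cost in bits.

Revealing the parts of an input about which too much is known is the method of lifting theorems [Göös et al., 2017]. It is also related to low-entropy decompositions of measures [Eldan, 2020]. Appendix B applies this idea to the Fisher information of a smoothed posterior.

Algorithm 1 combines approximate message passing and its conditioning analysis [Bolthausen, 2014; Bayati and Montanari, 2011], error feedback [Stich et al., 2018], and channel simulation by rejection sampling [Harsha et al., 2010].

We use three classical facts about a law $\mu$ on $\mathbb R^n$ with $\mathrm{KL}(\mu\|\gamma)<\infty$.

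- **Transport** [Talagrand, 1996]. If $W\sim\mu$ and $Z\sim\gamma$ is its image under the increasing triangular map, then $\mathbb E\|W-Z\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$. In particular, $\|\mathbb EW\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.
- **Log-Sobolev** [Gross, 1975]. For a smooth positive density, $2\,\mathrm{KL}(\mu\|\gamma)\le\mathbb E_\mu\|\nabla\ln(d\mu/d\gamma)\|^2$.
- **Föllmer drift** [see Lehec, 2013]. On some filtered space there are a Brownian motion $B$ and an adapted process $v$ with $B_1+\int_0^1v_t\,dt\sim\mu$ and $\frac12\mathbb E\int_0^1\|v_t\|^2dt=\mathrm{KL}(\mu\|\gamma)$.

## B The Proof of Lemma 3.1

An observer follows the protocol and inspects a few projections of a noisy copy of the data. Step 1 defines the observer, and Step 2 bounds the number of projections. Steps 3–5 prove the five claims. Throughout,
$$\delta=N^{-1/8},\qquad J=\lceil N^{1/8}\rceil,\qquad\tau=\sqrt N.$$

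**Step 1: The observer.** Add to $X$ another $T$ independent Gaussian columns, called *dummy* columns. The protocol ignores them, and $\theta$ vanishes on them. Let $\Xi'$ be an independent standard Gaussian matrix, and put
$$G=\sqrt{1-\delta}\,X+\sqrt\delta\,\Xi',\qquad\Xi=\sqrt\delta\,X-\sqrt{1-\delta}\,\Xi'.$$
Then $G$ and $\Xi$ are independent standard Gaussian matrices, and $X=\sqrt{1-\delta}\,G+\sqrt\delta\,\Xi$.

The observer keeps an orthonormal list $u_1,u_2,\dots$ and a pointer $t_k$ for each agent. The *history* $\mathcal H$ consists of the labels, all coins, the bits written so far, and the revealed vectors $G_ku_s$ for $s\le t_k$. Let $P_k$ project onto the orthogonal complement of $u_1,\dots,u_{t_k}$.

Each step will reveal a function of one agent's variables, chosen according to the history. By induction, the agents' variables are independent given $\mathcal H$. A step of one agent leaves the conditional laws of the others unchanged.

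Let $\mathcal X_k$ be the set of inputs consistent with the bits of agent $k$, and define
$$\varphi_k(g)=\mathbb P_{\Xi_k\sim\gamma}\big(\sqrt{1-\delta}\,g+\sqrt\delta\,\Xi_k\in\mathcal X_k\big).$$
This function is smooth, positive and bounded, with bounded gradient. Given $\mathcal H$, the density of $G_kP_k$ with respect to $\gamma$ is proportional to $\varphi_k(G_k)$. Differentiation and Gaussian integration by parts give
$$V_k:=\nabla\ln\varphi_k(G_k)=\sqrt{\tfrac{1-\delta}\delta}\;\mathbb E[\Xi_k\mid G,\mathcal H],\qquad\mathbb E[G_kP_k\mid\mathcal H]=\mathbb E[V_k\mid\mathcal H]P_k.\tag{4}$$
The matrix $V_k$ vanishes on the dummy columns, and changes only when agent $k$ writes a bit. Call agent $k$ *light* if
$$P_k\,\mathbb E[V_k^\top V_k\mid\mathcal H]\,P_k\preceq\tau I.\tag{5}$$
Initially $V_k=0$, so all agents are light.

Let $u$ be a unit vector orthogonal to the list and to the dummy coordinates. To *append* $u$, take its span with $J-1$ unused dummy coordinate vectors. Add to the list an orthonormal basis of this span in which every coordinate of $u$ equals $J^{-1/2}$. If this would make the list longer than $T$, the observer *aborts* instead.

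Whenever agent $k$ is due to write a bit, it takes the following *turn*.

1. Reveal $G_ku_s$ for all listed directions with $s>t_k$, one at a time and in order.
2. Record the bit.
3. While (5) fails, append a top eigenvector of its left side, and reveal $G_k$ on the $J$ new directions in order.

After the protocol stops, append the normalized component of $\theta$ orthogonal to the list, if it is nonzero. The agents then take turns cyclically, without bits, until a full cycle appends nothing.

During any turn, all other agents are light. If there is no abort, then at the end all agents are light and have revealed the whole list.

**Step 2: Aborting is unlikely.** Let $V_k^*$ be the final value of $V_k$. Let $n^*$ count the eigenvectors selected in part 3 of all turns. With sums running over these selections $(k,u)$,
$$\tau\,\mathbb En^*\overset{(i)}\le\mathbb E\sum\|V_ku\|^2\overset{(ii)}\le\mathbb E\sum\|V_k^*u\|^2\overset{(iii)}\le\sum_k\mathbb E\|V_k^*\|_F^2\overset{(iv)}\le\frac{2\ln2}\delta\sum_kb_k.$$
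Here (i) is the selection rule. Step (ii) holds because, by (4), $V_k$ is a martingale in the filtration $\sigma(G,\mathcal H)$. Step (iii) uses orthonormality. Step (iv) applies the transport bound on the mean to $\Xi$: given $G$, the labels and the coins, the information about $\Xi$ is at most the expected length of the transcript.

Thus $\mathbb En^*=O(N^{5/8})$. An abort requires $n^*+1>T/J$, which is of order $N^{3/4}$. Its probability is therefore $O(N^{-1/8})$.

**Step 3: Parts (a), (b) and (d).** Let $\mu$ be the conditional law of $G_ku_s$ just before it is revealed. Let $Z_{k,s}$ be the image of $G_ku_s$ under the triangular map from $\mu$ to $\gamma$, and put $S_{k,s}=G_ku_s-Z_{k,s}$. These are the columns of $\mathbf Z_k$ and $\mathbf S_k$. When the process ends, fill the remaining columns with fresh Gaussians and zeros, respectively. This proves (b).

The gradient of $\ln(d\mu/d\gamma)$ is a conditional expectation of $V_ku_s$. The transport and log-Sobolev inequalities therefore give
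$$\mathbb E[\|S_{k,s}\|^2\mid\mathcal H]\le2\,\mathrm{KL}(\mu\|\gamma)\le\mathbb E[\|V_ku_s\|^2\mid\mathcal H].\tag{6}$$

Let $\mathcal K_k$ be the relative entropy of the conditional law of $G_kP_k$ with respect to $\gamma$. It starts at zero. In expectation, a bit of agent $k$ raises it by at most $\ln2$. By the chain rule, a reveal lowers it in expectation by $\mathrm{KL}(\mu\|\gamma)$. Hence, at any step and at the end,
$$\frac12\,\mathbb E\sum_{s\le t_k}\|S_{k,s}\|^2+\mathbb E\mathcal K_k\le b_k\ln2.\tag{7}$$
This proves (d).

If there is no abort, put $c_s=\langle\theta,u_s\rangle$ and pad with zeros. Then $\|c\|=1$, $c_s^2\le1/J$, and $G_k\theta=(\mathbf Z_k+\mathbf S_k)c$. This vector has norm $O_P(\sqrt N)$ by (b) and (d). So does $\Xi_k'\theta$, since $\theta$ is independent of $\Xi'$. Part (a) follows from the definition of $G$. On an abort, set every $c_s=T^{-1/2}$.

**Step 4: Part (c).** Define
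$$M_k=\sum_{s\le t_k}S_{k,s}u_s^\top+\mathbb E[G_kP_k\mid\mathcal H].$$
This is a martingale, because $Z_{k,s}$ has conditional mean zero. It changes only in steps of agent $k$. By (7) and the transport inequality, $\mathbb E\|M_k\|_F^2=O(N)$. By (4), a light agent $j$ satisfies $\|M_jP_j\|^2\le\tau$.

Only one factor moves at a time, so $M_kM_j^\top$ has martingale increments. In a step of agent $k$ the increment is
$$\Delta M_k\,P_jM_j^\top+\Delta M_k\sum_{s\le t_j}u_sS_{j,s}^\top.\tag{8}$$
Agent $j$ is light during this step. The first term thus has squared Frobenius norm at most $\tau\|\Delta M_k\|_F^2$. These bounds sum to $O(\tau N)$ in expectation.

For the second term, fix a turn of agent $k$, and condition on the history at its start. Let $t^0$ be the value of $t_k$ at that time. Only indices $t^0<s\le t_j$ contribute. Let $v=\sum_sv_su_s$ be a fixed vector supported on these indices. Orthogonality of martingale increments gives
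$$\mathbb E\sum_{\text{turn}}\|\Delta M_kv\|^2\le\mathbb E\Big\|\sum_sv_sS_{k,s}\Big\|^2.\tag{9}$$

Let $\mathbb E_s$ denote conditional expectation after $G_ku_s$ is revealed, with $\mathbb E_{t^0}=\mathbb E$. Put $\Delta_{t^0}=\mathbb E_{t^0}$ and $\Delta_s=\mathbb E_s-\mathbb E_{s-1}$. The matrix $V_k$ is unchanged during these reveals. By (4), $\mathbb E_{s-1}S_{k,s}=\mathbb E_{s-1}V_ku_s$. Hence, with $v_{>s}=\sum_{s'>s}v_{s'}u_{s'}$,
$$\sum_sv_sS_{k,s}=\sum_sv_s(S_{k,s}-\mathbb E_{s-1}S_{k,s})+\sum_{s\ge t^0}\Delta_s[V_kv_{>s}].$$
Agent $k$ was light at the start of the turn. By (6), the first sum has second moment at most $\tau\|v\|^2$.

For the second sum we use the Rademacher–Menshov argument. Put $m=1+\lceil\log T\rceil$. Each $v_{>s}$ is a sum of at most $m$ restrictions $v_I$ of $v$ to dyadic intervals, and each index lies in $m$ such intervals. The second moment of the sum is therefore
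$$\sum_s\mathbb E\|\Delta_s[V_kv_{>s}]\|^2\le m\sum_I\sum_s\mathbb E\|\Delta_s[V_kv_I]\|^2\le m\sum_I\mathbb E\|V_kv_I\|^2\le m^2\tau\|v\|^2.$$
So (9) is at most $4m^2\tau\|v\|^2$.

Apply this bound to each row of $\sum_{t^0<s\le t_j}S_{j,s}u_s^\top$. Different turns of agent $k$ involve disjoint indices. The second terms of (8) thus contribute at most $4m^2\tau\,\mathbb E\|\mathbf S_j\|_F^2$ in total. The steps of agent $j$ are symmetric. We conclude that, at the end,
$$\mathbb E\|M_kM_j^\top\|_F^2=O(\tau N\log^2N)=o(N^2).$$

If there is no abort, all the $P_k$ end at the same projection $P$, and $M_kM_j^\top=\mathbf S_k\mathbf S_j^\top+M_kPM_j^\top$. Lightness bounds the squared Frobenius norm of the last term by $\tau\|M_k\|_F^2$. This proves (c).

**Step 5: Part (e).** A large shift uses up part of the norm of $G_k$. The unrevealed part then has atypically small variance, which costs further entropy.

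Write $n=n_k$. For large $N$, the hypothesis gives $28\sqrt{n/D}\le\rho^2$. Let $\mathcal A_k$ be the event that the revealed part of $\mathbf Z_k$ has norm at most $2\sqrt n$ and that $\|\mathbf S_k\|\le\sqrt D+4\sqrt n$. This event is determined by the final history. Put
$$\chi=\big(\|G_k\|^2-(\sqrt D+2\sqrt n)^2\big)_+.$$
By the standard bound on Gaussian operator norms, $\mathbb P(\mathcal A_k)\to1$ and $\mathbb E\chi$ is exponentially small in $N$.

Work on $\mathcal A_k$. Let $w$ be a left singular vector of $\mathbf S_k$ with singular value $\sqrt{Dx}$, and put $x'=(1-\rho)x$. Then $x\le1+\rho^2$, so $x'\le1-\rho/2$. Subtracting the revealed part of $G_k^\top w$ gives
$$\|P_kG_k^\top w\|^2\le\|G_k\|^2-Dx+4\sqrt{nDx}\le D(1-x+\rho^2)+\chi.\tag{10}$$
If $x>\rho$, the right side is at most $D(1-x')+\chi$.

Set $\Lambda=\sum_{x>\rho}\frac{x'}{1-x'}ww^\top$. Since $P_k$ has rank at least $D$,
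$$\begin{aligned}\mathcal K_k&\overset{(i)}\ge\frac D2\ln\det(I+\Lambda)-\frac12\mathbb E[\operatorname{tr}(\Lambda G_kP_kG_k^\top)\mid\mathcal H]\\&\overset{(ii)}\ge\frac D2\sum_{x>\rho}\big(-\ln(1-x')-x'\big)-\frac n\rho\,\mathbb E[\chi\mid\mathcal H],\end{aligned}$$
where (i) is the Gibbs variational inequality for a quadratic test function, and (ii) uses (10).

For $x\le\rho$ we have $-\ln(1-x')\le x'/(1-x')\le x$. Summing over all singular values, and using $D\le\alpha N$, we obtain
$$N\Psi_\alpha\big((1-\rho)\mathbf S_k\mathbf S_k^\top/N\big)\le-\frac D2\sum\ln(1-x')\le\frac12\|\mathbf S_k\|_F^2+\mathcal K_k+\frac n\rho\,\mathbb E[\chi\mid\mathcal H].$$
Taking expectations on $\mathcal A_k$ and applying (7) proves (e). ∎

## C The Proof of Theorem 3.1

We average the shifts of all agents into a single scheme. Convexity controls the loss of this scheme, and orthogonality controls its cost.

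We prove both parts together. In part (a), put $w_k=p_k$ and add unused features so that $D=\lfloor\alpha N\rfloor$. In part (b), put $\alpha=\infty$. Let $\lambda_k=w_k^2/p_k$, so that $\sum_k\lambda_k=1$ whenever $\alpha<\infty$. By passing to subsequences, we may assume that $b_k=O(N)$.

Let $\rho\in(0,\frac12]$ be chosen below, and put $\vartheta=\rho^4/800$. Apply Lemma 3.1 to $\theta/\|\theta\|$, or to a fixed unit vector if $\theta=0$. Define
$$\mathcal C=\sum_k\lambda_k\Psi_\alpha\big((1-\rho)\mathbf S_k\mathbf S_k^\top/N\big).$$
By (d) or (e), there is an event $\mathcal A$ of probability $1-o(1)$ with
$$\mathbb E[\mathbf 1_{\mathcal A}\,\mathcal C]\le\ln2\sum_k\frac{w_k^2b_k}{n_k}+o(1).\tag{11}$$
It therefore suffices to prove the following claim.

*Claim.* Outside an event of probability $o(1)$, if $\sum_kw_kf_k(\theta)\le\epsilon$ and $\mathcal C\le1/\eta$, then there is a scheme with loss at most $\epsilon+\eta$ and cost $\Psi_\alpha\le\mathcal C+o(1)$.

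Note that $\mathcal C\le1/\eta$ implies
$$\sum_k\lambda_k\|\mathbf S_k\|_F^2\le4N/\eta.\tag{12}$$

**Step 1: Discretization.** Put $L=\lceil\rho^{-2}\rceil$. Choose finite-valued rounding maps $[\cdot]$ such that
$$\mathbb E(Y-[Y])^2\le\rho^2,\qquad\mathbb E(Z_1-[Z_1])^2\le\rho^2/L.$$
If $Y$ takes finitely many values, let $[Y]=Y$. A *cell* $q$ is a value of $([Y],[Z_1],\dots,[Z_L])$ with probability $\pi_q>0$.

A *frame* is a $T\times L$ matrix whose columns are unit vectors supported on successive disjoint intervals. The frames have an $N^{-1}$-net of size $\exp(O(T\log N))$, itself consisting of frames. For a frame $E$ and a sample $i\in I_k$, let $\zeta_i$ and $\sigma_i$ be the corresponding rows of $\mathbf Z_kE$ and $\mathbf S_kE$. Place sample $i$ in the cell of $(y_i,\zeta_i)$.

With probability $1-o(1)$, the following hold for every frame in the net and all $k,l,q$.

1. The fraction of $I_k$ in cell $q$ is within $N^{-1/20}$ of $\pi_q$.
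2. The mean squared rounding errors of $y_i$ and $\zeta_{il}$ over $I_k$ are at most $2\rho^2$ and $2\rho^2/L$.
3. Write $q=(q',q'')$, where $q'$ specifies the label and the first $l$ coordinates. Then
$$\Big|\sum_{i\in I_k\cap q}\sigma_{il}-\pi_{q''}\sum_{i\in I_k\cap q'}\sigma_{il}\Big|\le N^{9/20}\|\mathbf S_k\|_F.\tag{13}$$

To see this, fix a frame. By Lemma 3.1(b), the pairs $(y_i,\zeta_i)$ for $i\in I_k$ are i.i.d. copies of $(Y,Z_1,\dots,Z_L)$. Property 1 follows from Hoeffding's inequality. Property 2 follows from Bernstein's inequality for the $\zeta_{il}$, and from the law of large numbers for the labels, which do not depend on the frame.

For property 3, condition on the labels and on the columns of $\mathbf Z_k,\mathbf S_k$ through the $l$-th interval. The later coordinates of the $\zeta_i$ remain i.i.d. Gaussian, so Hoeffding's inequality applies again. Each frame-dependent failure probability is $\exp(-\Omega(N^{9/10}))$. This permits a union bound over the net.

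**Step 2: Pooling.** Since $\max_tc_t^2\to0$, we can cut $c$ into $L$ intervals, each of squared norm $1/L+o(1)$. Normalize the pieces and take a nearest frame $E$ in the net. Put $r=\|\theta\|$. Lemma 3.1(a), (12), and the high-probability bound $\|\mathbf Z_k\|\le2\sqrt N$ give
$$\frac1N\sum_i\Big(\langle x_i,\theta\rangle-\frac r{\sqrt L}\sum_l(\zeta_{il}+\sigma_{il})\Big)^2=o(1).\tag{14}$$
From now on the realization is fixed. Define
$$\bar S_l(q)=\frac1{\pi_q}\sum_k\frac{w_k}{n_k}\sum_{i\in I_k\cap q}\sigma_{il},$$
and regard $\bar S_l$ as a function of $(Y,Z_1,\dots,Z_L)$. By (13), it is within $o(1)$ of a function of $(Y,Z_1,\dots,Z_l)$. Our scheme has all weights equal to $r/\sqrt L$, and shifts
$$S_1=0,\qquad S_{l+1}=(1-\rho)\,\mathbb E[\bar S_l\mid Y,Z_1,\dots,Z_l]=(1-\rho)\bar S_l+o(1).\tag{15}$$

**Step 3: The cost.** Let $A$ have entries $A_{ql}=\sqrt{\pi_q}\,\bar S_l(q)$, so that $A^\top A$ is the Gram matrix of the $\bar S_l$. Let $W_k$ have entries $\mathbf 1\{i\in q\}/\sqrt{n_k\pi_q}$ for $i\in I_k$. Then $W_k^\top W_k=I+o(1)$ and
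$$A=\sum_k\frac{w_k}{\sqrt{n_k}}W_k^\top\mathbf S_kE.$$
Since $EE^\top\preceq I$, and since Lemma 3.1(c) removes the cross terms,
$$AA^\top\preceq\sum_k\lambda_kW_k^\top\frac{\mathbf S_k\mathbf S_k^\top}NW_k+o(1)I.\tag{16}$$
In particular, $\sum_l\mathbb E\bar S_l^2\le5/\eta$ by (12).

If $\alpha<\infty$, finiteness of $\mathcal C$ and (16) give $\|(1-\rho)^2AA^\top\|\le(1-\rho)\alpha+o(1)$. The dimensions of $A$ are fixed, so $\Psi_\alpha$ is uniformly continuous on the relevant range. The Gram matrix $\Gamma$ of (15) thus satisfies
$$\Psi_\alpha(\Gamma)\overset{(i)}\le\Psi_\alpha\big((1-\rho)^2AA^\top\big)+o(1)\overset{(ii)}\le\mathcal C+o(1).$$
Here (i) holds because deleting a column of $A$ cannot increase its singular values. Step (ii) uses (16) and $(1-\rho)\|W_k\|^2\le1$, together with convexity if $\alpha<\infty$ and linearity if $\alpha=\infty$.

**Step 4: The loss.** Give each sample of agent $k$ weight $w_k/n_k$. We follow $\sqrt{1+\text{loss}}$ through four changes. All implied constants depend only on $\ell,\mathcal R,\eta$.

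First, use (14) and round $y_i$ and $\zeta_{il}$. By property 2, this adds $O(\rho)+o(1)$.

Second, replace $\sigma_i$ by its weighted average over its cell. The rounded label and the rounded noise are constant on a cell, so convexity shows that the loss does not increase. By property 1, the resulting loss is
$$\mathbb E\,\ell\Big(\frac r{\sqrt L}\sum_l([Z_l]+\bar S_l),\,[Y]\Big)+o(1).$$

Third, undo the rounding of $Y$ and $Z_l$ in the displayed arguments. This adds $O(\rho)$.

Fourth, pass to the shifts (15). The prediction changes in $L^2$ by at most
$$r(L^{-1/2}+\rho)\sqrt{5/\eta}+o(1)=O(\rho).$$

For small enough $\rho$, depending only on $\ell,\mathcal R,\epsilon,\eta$, the scheme has loss at most $\epsilon+\eta$. This proves the claim, and (11) gives the theorem. ∎

## D The Proof of Theorem 4.1

Steps 1 and 2 analyze an ideal run, in which the $\xi_{k,l}$ are exactly i.i.d. $\mathcal N(0,I_d/d)$ and independent of the data. Step 3 implements the quantizer. Vectors indexed by $I_k$ are extended by zeros to $\mathbb R^N$, and $z_l=\sum_kz_{k,l}$.

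**Step 1: A coupling.** Take independent standard Gaussian $X^\circ\in\mathbb R^{N\times d}$ and $z_1^\circ,\dots,z_L^\circ\in\mathbb R^N$. Put $s_l^\circ=F_l(y,z_1^\circ,\dots,z_{l-1}^\circ)$, with blocks $s^\circ_{k,l}$, and
$$v_l=\frac1dX^{\circ\top}s_l^\circ+\sum_k\sum_{j\le l}(A_k)_{lj}\,\xi_{k,j}.$$
By the law of large numbers, the Gram matrix of the $v_l$ tends to $\Gamma/\alpha+\sum_kA_kA_k^\top=I$. Their Gram–Schmidt orthonormalization therefore satisfies $\|e_l-v_l\|=o_P(1)$.

Let $\Pi_l$ project onto the span of the $s^\circ_{k,j}$ with $k\le K$ and $j\le l$, and let $\Pi_0=0$. Define
$$X=X^\circ+\sum_l(I-\Pi_l)(z_l^\circ-X^\circ e_l)e_l^\top.\tag{17}$$
We claim that $X$ is standard Gaussian and independent of $(y,\xi)$.

Condition on $(y,\xi)$. For $l=1,\dots,L$, expose $(\Pi_l-\Pi_{l-1})X^\circ$, which determines $e_l$, and then expose $z_l^\circ$. Let $Q_l$ project onto the complement of $e_1,\dots,e_l$. Then $X$ is the sum of the pieces
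$$(\Pi_l-\Pi_{l-1})X^\circ Q_{l-1},\qquad(I-\Pi_l)z_l^\circ e_l^\top\qquad(1\le l\le L)$$
and the remainder $(I-\Pi_L)X^\circ Q_L$. Given the past, each piece is standard Gaussian on a subspace determined by the past. These subspaces form an orthogonal decomposition of $\mathbb R^{N\times d}$. Iterating conditional characteristic functions proves the claim.

**Step 2: The iterates.** The projection $\Pi_L$ has bounded rank and is independent of $X^\circ$. Also, $\Pi_l$ is independent of $z_l^\circ$. Hence
$$\|\Pi_LX^\circ v_l-s_l^\circ\|=O_P(1),\qquad\|\Pi_lz_l^\circ\|=O_P(1).$$
Both $X$ and $X^\circ$ have norm $O_P(\sqrt N)$, so (17) gives
$$Xv_l=z_l^\circ+s_l^\circ+o_P(\sqrt N).\tag{18}$$

Next, apply the transpose of (17) to $s^\circ_{k,l}$. The terms with index $j\ge l$ vanish. For $j<l$,
$$\langle(I-\Pi_j)s_{k,l}^\circ,z_j^\circ\rangle=n_k\mathbb E[S_lZ_j]+o_P(N),\qquad\langle(I-\Pi_j)s_{k,l}^\circ,X^\circ e_j\rangle=o_P(N).$$
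The second estimate holds because $(I-\Pi_j)s^\circ_{k,l}$ lies in the range of $\Pi_L$ and is orthogonal to $s_j^\circ$. Therefore
$$\frac1dX^\top s_{k,l}^\circ-\frac{p_k}\alpha\sum_{j<l}\mathbb E[S_lZ_j]\,v_j=\frac1dX^{\circ\top}s^\circ_{k,l}+o_P(1).\tag{19}$$

Since the $F_l$ are Lipschitz, induction on $l$ using (18) and (19) yields
$$\|u_l-v_l\|=o_P(1),\qquad\|z_l-z_l^\circ\|=o_P(\sqrt N).$$
Consequently $X\theta=\sum_lc_l(z_l^\circ+s_l^\circ)+o_P(\sqrt N)$, and every $f_k(\theta)$ converges in probability to the loss of the scheme. Equation (19) also gives
$$\|g_{k,l}\|^2\to\frac{p_k\Gamma_{ll}}\alpha+\sum_{j<l}(A_k)_{lj}^2=a_k-(A_k)_{ll}^2.\tag{20}$$

**Step 3: The quantizer.** Write $\sigma=(A_k)_{ll}$. The codebook consists of i.i.d. samples from $\mathcal N(0,a_kI/d)$. Let $\phi$ be the likelihood ratio of the target $\mathcal N(g_{k,l},\sigma^2I/d)$ to this law. For a target sample $q=g_{k,l}+\sigma\xi$, (20) gives
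$$\ln\phi(q)=\frac d2\Big(\ln\frac{a_k}{\sigma^2}-\|\xi\|^2+\frac{\|q\|^2}{a_k}\Big)=\frac d2\ln\frac{a_k}{\sigma^2}+o_P(N).$$

Put $M=(a_k/\sigma^2)^{d/2}2^{\eta N/(2L)}$. The agent scans $\lceil NM\rceil$ codewords and accepts each with probability $\min\{1,\phi/M\}$. It sends the first accepted index, or any index if there is none.

Let $\beta$ be the target probability of $\{\phi>M\}$, so that $\beta=o_P(1)$. An accepted word is within total variation $\beta$ of the target. The probability that no word is accepted is at most $e^{-N(1-\beta)}$. There are only $KL$ messages, so the real and ideal runs can be coupled to agree with probability $1-o(1)$.

For large $N$, the number of bits sent by agent $k$ is at most
$$\frac d2\sum_l\log\frac{a_k}{(A_k)_{ll}^2}+\eta N=-\frac d2\log\det\Big(I-\frac{p_k\Gamma}{\alpha a_k}\Big)+\eta N.\qquad∎$$

## E Proofs of the Remaining Results

### E.1 Proof of Proposition 1

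Given $Y$, the map $(Z_l)_l\mapsto(Z_l+S_l)_l$ is triangular and invertible. By the chain rule, the law of its output has expected relative entropy $\frac12\operatorname{tr}\Gamma$ with respect to $\gamma$. Projecting onto $c/\|c\|$ cannot increase relative entropy. This proves $\mathcal D\le R_\infty$, the case $c=0$ being trivial.

Conversely, take a feasible $(W,r)$. Conditionally on $Y$, use the Föllmer drift to write $W=B_1+\int_0^1v_t\,dt$. Define
$$Z_l=\sqrt L\,(B_{l/L}-B_{(l-1)/L}),\qquad\bar S_l=\sqrt L\;\mathbb E\Big[\int_{(l-1)/L}^{l/L}v_t\,dt\ \Big|\ Y,Z_1,\dots,Z_L\Big].$$
Since $v$ is adapted, $\bar S_l$ depends only on $Y,Z_1,\dots,Z_l$. By Jensen's inequality, $\sum_l\mathbb E\bar S_l^2\le\mathbb E\int v_t^2dt$, and the prediction $rL^{-1/2}\sum_l(Z_l+\bar S_l)$ has loss at most $\epsilon$.

Now take $S_1=0$ and $S_{l+1}=\bar S_l$. This changes the prediction by $O(L^{-1/2})$ in $L^2$, and does not increase the cost. A large $L$ completes the proof. ∎

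### E.2 Proof of Corollary 1

Take $\ell=h^2$ and $\mathcal R=\{1\}$. Gaussians maximize entropy for a given second moment, so
$$\mathcal D(\epsilon)\ge\frac{\epsilon-1-\ln\epsilon}{2\ln2}>\frac{(1-\epsilon)^2}{4\ln2}\qquad(0<\epsilon<1).\tag{21}$$
Each agent's data are a function of its rows of the standard Gaussian matrix $\tilde X=[X,\xi]$. Let $\tilde\theta$ be the unit vector along $(\theta-\theta^*,-\sigma)$. Then $f(\theta)/f_{\rm test}(\theta)=\|\tilde X\tilde\theta\|^2/N$. Apply Theorem 3.1(b) to $\tilde\theta$ with $w=p$, $\epsilon=1-t$ and small $\eta$, and use Proposition 1 and (21). ∎

### E.3 Proofs of Theorems 4.2 and 4.3

At a continuity point, Proposition 1 gives $R_\infty(\epsilon)=\mathcal D(\epsilon)$. The lower bounds in Theorem 4.2 follow from Theorem 3.1 with $w=p$, on letting $\eta\to0$. For finite $\alpha$, the condition $1/K\le\vartheta\alpha$ holds for all large $K$.

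For the upper bounds, choose a scheme with loss below $\epsilon$ and cost close to the infimum. Approximate its shifts in $L^2$ by bounded Lipschitz functions, which changes the loss and cost arbitrarily little. Apply Theorem 4.1 with $a=p$. If $D/N\to\infty$, use a large finite $\alpha$ in the algorithm, and recall that $\Psi_\alpha\to\Psi_\infty$.

For (2), take $w_k=a_k$ proportional to $p_k/B_k$. Theorem 3.1(b) requires $(\sum_kp_k/B_k)^{-1}\ge\mathcal D(\epsilon)$. In Theorem 4.1, the rate of agent $k$ can be made arbitrarily close to
$$\frac{p_k\mathcal D(\epsilon)}{a_k}=B_k\sum_j\frac{p_j\mathcal D(\epsilon)}{B_j}.$$
This proves the first part of Theorem 4.3.

For classification, take $\mathcal R=\{1\}$. For achievability, use $\ell=(\mu-yh)_+$. Conditioning a standard Gaussian $W$ on $YW\ge\mu$ shows that $\mathcal D(0)\le-\log\mathbb P(Z_1\ge\mu)$, which tends to $1$ as $\mu\downarrow0$. Loss $\epsilon$ implies an error fraction of at most $\epsilon/\mu$. Fix a small $\mu>0$ and let $\epsilon\to0$ slowly with $N$.

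For the converse, use $\ell=(-yh)_+$. Lemma 3.1 gives $\|X\theta\|=O_P(\sqrt N)$. By Cauchy–Schwarz, a vanishing error fraction forces every $f_k(\theta)$ to vanish in probability. The Gibbs variational inequality gives, for all $\lambda>0$,
$$\mathcal D(\epsilon)\ge-\lambda\epsilon\log e-\log\mathbb Ee^{-\lambda(Z_1)_+}.$$
The right side tends to $1$ as $\epsilon\to0$ and then $\lambda\to\infty$. ∎

### E.4 Proof of Theorem 4.4

We first compute the infimum in Definition 2 with unrestricted weights, and then remove the norm constraint from the lower bound. It suffices to compute the infimum for finite $\alpha$, because $R_\infty=\inf_\alpha R_\alpha$.

**Step 1: A recursion.** Project every $S_l$ onto the span of the orthonormal variables $Y,Z_1,\dots,Z_L$. This increases neither the loss nor $\Gamma$. So we may assume that $S_l\in\operatorname{span}(Y,Z_1,\dots,Z_{l-1})$, and treat all variables as vectors in this Euclidean space. Assume that the cost is finite, and put
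$$\Sigma_l=I-\frac1\alpha\sum_{j\le l}S_jS_j^\top\succ0,\qquad\kappa_l=\frac1\alpha\langle S_l,\Sigma_{l-1}^{-1}S_l\rangle.$$
The matrix determinant lemma gives $\Psi_\alpha(\Gamma)=-\frac\alpha2\sum_l\ln(1-\kappa_l)$.

Let $\xi_l$ be the residual of $Y$ after projection onto $\operatorname{span}(Z_j+S_j:j\le l)$, and put $\epsilon_l=\|\xi_l\|^2>0$. Then $\epsilon_0=1$, and $\epsilon_L$ is the loss under the best weights. We have $\langle\xi_l,Y\rangle=\epsilon_l$, and $\langle\xi_l,S_j\rangle=-\langle\xi_l,Z_j\rangle$ for $j\le l$. Parseval's identity gives $\sum_{j\le l}\langle\xi_l,S_j\rangle^2=\epsilon_l-\epsilon_l^2$. Hence
$$\langle\xi_l,\Sigma_l\xi_l\rangle=\frac{\epsilon_l(\alpha-1+\epsilon_l)}\alpha>0.$$

Put $h_l=\langle\xi_{l-1},S_l\rangle$. Let $S_l^\perp$ be the component of $S_l$ orthogonal to the earlier $Z_j+S_j$. Cauchy–Schwarz and the projection formula give
$$h_l^2\le\epsilon_{l-1}(\alpha-1+\epsilon_{l-1})\kappa_l,\qquad\epsilon_{l-1}-\epsilon_l=\frac{h_l^2}{1+\|S_l^\perp\|^2},\qquad\frac{h_l^2}{\epsilon_{l-1}}\le\|S_l^\perp\|^2\le\alpha\kappa_l.\tag{22}$$

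**Step 2: The lower bound on the cost.** Put $\omega_l=1+(\alpha-1)/\epsilon_l>0$. By (22),
$$\frac1{\epsilon_l}-\frac1{\epsilon_{l-1}}\le\frac{h_l^2}{\epsilon_{l-1}^2}\le\kappa_l\,\omega_{l-1}.\tag{23}$$
For $\alpha\ne1$, it follows that
$$\frac{\ln(\omega_l/\omega_{l-1})}{\alpha-1}\le\frac{\ln(1+(\alpha-1)\kappa_l)}{\alpha-1}\le-\ln(1-\kappa_l),$$
where the last step holds because $\ln(1+t\kappa_l)/t$ is nonincreasing for $t\ge-1$. Sum over $l$, using $\omega_0=\alpha$ and $\epsilon_L\le\epsilon$. This shows that $\Psi_\alpha(\Gamma)/\ln2$ is at least the right side of (3). For $\alpha=1$, sum (23) directly.

**Step 3: A matching scheme.** Choose $S_l$ proportional to $\Sigma_{l-1}\xi_{l-1}$, scaled so that $\kappa_l$ equals a small constant $\kappa$. The first inequality of (22) becomes an equality, and so
$$\epsilon_l=\epsilon_{l-1}-\kappa\,(1+O(\kappa))\,\epsilon_{l-1}(\alpha-1+\epsilon_{l-1}).$$
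As $\kappa\to0$ with $l\kappa\to t$, this Euler recursion converges to the solution of $\dot x=-x(\alpha-1+x)$ with $x(0)=1$. The cost converges to $\alpha t/2$. The solution reaches $\epsilon$ at time
$$t=\int_\epsilon^1\frac{dx}{x(\alpha-1+x)}=\frac1{\alpha-1}\ln\frac{\alpha-1+\epsilon}{\alpha\epsilon}.$$
Run slightly longer and apply Theorem 4.1 as in E.3, with $\mathcal R$ containing the norm of the chosen weights. This proves the upper bounds.

**Step 4: Removing the norm constraint.** We may assume that $\bar b\le BN$, with $B$ independent of $K$. With high probability $\|y\|\le2\sqrt N$. On this event, $f(\theta)\le1$ and $\|\theta\|>r$ imply
$$\frac{\|X\theta\|^2}{N\|\theta\|^2}\le\frac9{r^2}.$$
By Theorem 3.1(b) and (21), the limiting upper probability of this inequality is $O(B/\log r)$, uniformly in $K$.

Replace the output by zero whenever $\|\theta\|>r$. Apply Theorem 3.1 with $\mathcal R=[0,r]$, whose rate function is at least the value found in Step 2. Let $N\to\infty$, then $K\to\infty$ if $\alpha$ is finite, then $\eta\to0$, and finally $r\to\infty$. This proves the lower bounds. ∎
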